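# The Price of Server-Side Curvature in Differentially Private Federated Learning: A $d^{1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private federated learning, a server can estimate curvature from privatized gradients without spending additional privacy budget. We determine when this reduces the number of communication rounds. We consider convex losses whose Hessians lie below an unknown matrix of bounded trace, such as linear heads on normalized features. Let $d$ be the model dimension, $\alpha$ the target excess risk, and $N_{\rm e}$ the number of records times the Gaussian privacy parameter. For fixed $\alpha$ there is a threshold at $N_{\rm e}\asymp d^{1/4}$.

Above the threshold, a server using Sherman–Morrison updates reaches the target in $O(\alpha^{-1/3})$ rounds. This is optimal and improves on Nesterov acceleration. It holds even when $N_{\rm e}\ll\sqrt d$, where each released gradient is almost entirely noise. Below the threshold, every server is statistically indistinguishable, on randomly oriented low-rank data, from a linear recursion whose coefficients are chosen in advance. The optimal number of rounds with inactive clipping is then $\Theta(\alpha^{-1/2})$. Learning is therefore possible with a dimension-free number of records, but server-side second-order acceleration is not.

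## 1 Introduction

Differentially private federated learning (DP-FL) trains a model from clipped gradients to which Gaussian noise has been added (Abadi et al., 2016). Every gradient costs a communication round, so second-order methods are attractive. Clients can release feature covariances for this purpose (Krouka et al., 2025), but such releases consume bandwidth and privacy budget.

Nair et al. (2026) proposed to leave the clients unchanged. Their method, DP-FedSOFIM, builds a preconditioner at the server from gradients that are already private, and it converges quickly in experiments. As they point out, their bounds do not establish an advantage over private gradient descent, and the curvature has to be recovered from noisy observations. Post-processing guarantees that the attempt costs no privacy. It does not guarantee that the releases contain usable curvature information.

We study this question over all possible servers. For smooth convex losses with bounded-trace curvature and inactive clipping, the answer is as follows, with logarithms suppressed in the left column only.

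| Effective sample size | Optimal number of rounds |
|---|---|
| $N_{\rm e}\gtrsim\min\{\sqrt d/\alpha,\ d^{1/4}\alpha^{-5/4}+\alpha^{-5/2}\}$ | $\Theta(\alpha^{-1/3})$ |
| $\alpha^{-3/2}\lesssim N_{\rm e}\le d^{1/4}/2$ | $\Theta(\alpha^{-1/2})$ |

The exponent $1/4$ has a simple origin. If each coordinate carries noise of size $\nu$, a gradient is observed with error $\nu\sqrt d$. The inner product of two gradients is observed with error about $\nu^2\sqrt d$, which is small once $\nu\ll d^{-1/4}$. We show that inner products suffice for optimal curvature adaptation. We also show that when they are lost in the noise, no other statistic can replace them.

The contributions are:

- **Optimal acceleration at the usual noise level.** When $N_{\rm e}\gtrsim\sqrt d/\alpha$, the standard requirement for private gradient descent, $O(\alpha^{-1/3})$ rounds suffice (Theorem 4.6). The server uses no function values and no Hessian continuity.
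- **Curvature from noise-dominated gradients.** Debiasing the Gram matrix of the releases reduces the dimension dependence from $\sqrt d$ to $d^{1/4}$ (Theorem 4.7).
- **Collapse of all servers.** Below $d^{1/4}$, every server is close in total variation to a data-independent linear filter (Theorem 4.9). This holds for arbitrary losses, with or without clipping.
- **Tight round complexity.** Upper and lower bounds match up to constants on both sides of the threshold (Theorem 4.14).

Section 2 discusses earlier work, Section 3 gives the model and algorithms, and Section 4 states the guarantees. Sections 5 and 6 summarize the results and their limits. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Differentially Private Federated Learning

Accelerated noisy gradient methods reach the optimal private error on smooth convex problems with an optimization term of order $T^{-2}$ after $T$ rounds (Lan, 2012; Lowy and Razaviyayn, 2023). Ganesh et al. (2023) and Krouka et al. (2025) reduce the iteration count by using second-order statistics of the data. Koskela et al. (2026) obtain a low-rank preconditioner with communication linear in $d$, through an additional private power method. We allow gradient releases only.

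For unconstrained linear models, private error can be independent of $d$ (Jain and Thakurta, 2014; Song et al., 2021). For smooth generalized linear models, Arora et al. (2022) show that the privacy term of the minimax risk is $\min\{\sqrt d/(N\varepsilon),(N\varepsilon)^{-2/3}\}$ up to logarithms. Our results show that the dimension reappears when rounds are counted.

### 2.2 Adaptive and Second-Order Optimizers

Conjugate gradients exploit spectral decay on quadratics (Axelsson and Lindskog, 1986). Liu et al. (2023) obtain the exponent $1/3$ for bounded-trace quadratics, with lower bounds up to logarithms. Their extension to general objectives assumes Lipschitz Hessians, as does the quasi-Newton method of Jiang and Mokhtari (2023). Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain rates of type $T^{-3}$ in known mismatched geometries by chasing nested convex bodies. These works use exact oracles.

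Our server combines four classical ideas: space dilation along gradient differences (Shor, 1985), center-of-gravity cuts, linear coupling (Allen-Zhu and Orecchia, 2017), and accuracy certificates (Nemirovski et al., 2010). Bubeck and Lee (2016) also combine localization with fast gradient methods. The observation that cuts tolerate isotropic noise, because only its component toward the minimizer matters, is due to Marsden et al. (2025).

### 2.3 Lower Bounds and High-Dimensional Detection

Arjevani and Shamir (2016) prove polynomial-based lower bounds for methods whose coefficients are *assumed* not to depend on the objective. Theorem 4.9 derives this property for arbitrary servers from the privacy noise. The scale $d^{1/4}$ is the classical threshold for detecting a Gaussian mean (Ingster and Suslina, 2003), and removing diagonal noise terms is standard in that setting (Chen and Qin, 2010). We know of no earlier result connecting this threshold to the round complexity of optimization.

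## 3 Methodology

### 3.1 Federated Learning Formulation

A dataset of $N$ records is divided equally among $n$ clients, all of whom participate in every round. The objective is

$$F(\theta)=\frac1N\sum_z\ell(\theta;z),\qquad\theta\in\mathbb R^d.$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|y\|_A^2=y^\top Ay$. Logarithms are natural, and $c$ denotes a sufficiently large absolute constant.

### 3.2 Privacy Model and Release Mechanism

We use the DP-FedGD release of Nair et al. (2026). In round $t\le T$, the server broadcasts a point $\theta_t$ and a clipping threshold $C_t$. It receives

$$G_t=\frac1N\sum_z\operatorname{clip}_{C_t}\bigl(\nabla\ell(\theta_t;z)\bigr)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\nu_t^2I_d),\qquad\nu_t=\frac{2C_t\sqrt T}{N_{\rm e}},\tag{1}$$

where $\operatorname{clip}_C(g)=g\min\{1,C/\|g\|\}$. In terms of their noise multiplier $\sigma_g$, the **effective sample size** is $N_{\rm e}=2N\sqrt T/\sigma_g$. Fixing $N_{\rm e}$ fixes the total privacy cost (Section 4.6).

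A **server** is any randomized measurable rule that chooses $(\theta_t,C_t)$ from earlier releases and outputs $\theta_{T+1}$. Its memory, computation and query norms are unrestricted. All our algorithms use $C_t\equiv10$, and we then write $\nu_t=\nu$.

### 3.3 A Curvature-Adaptive Server

The server works in stages, each of which halves a bound on the excess risk. It keeps an iterate $x$, a preconditioner $H$, and a polyhedron $Q$. Each iteration uses two releases and updates exactly one of these objects.

> **Stage$(x,\Delta,K)$**, for an integer $K\ge4$.
>
> Set $h=\Delta/(5K)$, $\rho=K^3h/64$, $H=\rho^{-1}I$, $Q=\mathbb R^d$ and $\pi=\mathcal N(0,4I/K)$. Repeat:
>
> 1. Let $v$ be the mean of $\pi$ conditioned on $Q$, and let $w=x+(v-x)/K$.
> 2. Obtain a release $g$ at $w$, and set $s=\sqrt h\,Hg/\|g\|_H$.
> 3. Obtain a release $g'$ at $w-s$, and set $u=g-g'$.
> 4. Take the first applicable step.
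>    - *Curvature step.* If $\langle u,s\rangle>h$, set $H\leftarrow H-Huu^\top H/(2u^\top Hu)$.
>    - *Descent step.* If $\langle g,s+x-w\rangle\ge4h$, set $x\leftarrow w-s$.
>    - *Cut.* Otherwise record $(w,g)$ and set $Q\leftarrow Q\cap\{y:\langle g,y-v\rangle\le0\}$.
>
> After $5K$ descent steps, or more than $K/2$ curvature steps, return $x$.
>
> After $K$ cuts, return $\sum_ip_iw_i$, where $p$ is the least-norm probability vector minimizing $\sum_ip_i\langle g_i,w_i\rangle+\|\sum_ip_ig_i\|$ over the recorded pairs.

Releases are nonzero almost surely, so $s$ is well defined. A stage takes at most $13K$ rounds. By the Sherman–Morrison formula, a curvature step adds $uu^\top/\|u\|_H^2$ to $H^{-1}$ and doubles $\det H^{-1}$.

### 3.4 Algorithmic Summary

**Algorithm 1 (target $\alpha$).** Let $J\ge0$ be minimal with $2^J\alpha\ge1/4$. Starting from $0$, run successive stages with $\Delta=2^J\alpha,\dots,2\alpha,\alpha$ and $K=\lceil35\Delta^{-1/3}\rceil$. The round budget is $T=13\sum K=O(\alpha^{-1/3})$.

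Every query and the output of Algorithm 1 are linear combinations of earlier releases, with coefficients that depend only on the inner products of those releases. For $v$, this holds because $\pi$ is isotropic and the normals of $Q$ are releases. We can therefore run the algorithm with a different Gram matrix.

**Algorithm 2 (debiased inner products).** Let $\eta=(\alpha/2000)^2$. Compute the coefficients of Algorithm 1 with target $\alpha/2$, using

$$\Gamma_{st}=\langle G_s,G_t\rangle-(d\nu^2-2\eta)\mathbf 1\{s=t\}$$

as the Gram matrix. Apply these coefficients to the actual releases to form the queries and the output. If $\Gamma$ ceases to be positive definite, output $0$.

## 4 Convergence and Privacy Analysis

### 4.1 Assumptions

**Assumption 4.1 (Bounded-trace curvature).** Each loss is twice continuously differentiable, $\|\nabla\ell(0;z)\|\le1$, and

$$0\preceq\nabla^2\ell(\theta;z)\preceq A_z\quad\text{for all }\theta,\qquad\operatorname{tr}A_z\le1.$$

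The objective has a minimizer $\theta^\star$ with $\|\theta^\star\|\le1$. The matrices $A_z$ are unknown to the server.

Least squares and logistic regression with a feature vector $\|a\|\le1$ have $A_z=aa^\top$. Softmax heads have Hessians below $\frac12I\otimes aa^\top$ and are covered after rescaling.

Put $A=N^{-1}\sum_zA_z$ and $F^\star=F(\theta^\star)$. Integrating the Hessian along a segment gives

$$|\langle\nabla F(\theta)-\nabla F(\theta'),y\rangle|\le\|\theta-\theta'\|_A\|y\|_A,\qquad\|\nabla\ell(\theta;z)\|\le1+\|\theta\|_{A_z}.\tag{2}$$

Throughout, $0<\alpha\le1/100$, $N\ge3\log(1/\alpha)$ and $\Lambda=\log(N/\alpha)$.

**Definition 4.2 (Round complexity).** A server is *$\alpha$-accurate* if, on every dataset satisfying Assumption 4.1, with probability at least $0.9$ no gradient is altered by clipping and $F(\theta_{T+1})-F^\star\le\alpha$. For given $d$, $N$ and $N_{\rm e}$, let $T^\star(\alpha)$ be the least $T\ge1$ for which such a server exists.

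The clipping requirement places us in the zero-bias case of Nair et al. (2026). It ensures that any adaptation to curvature is performed by the server.

### 4.2 Norm Control and Properties of the Preconditioner

The next three statements are deterministic and concern one stage with nonzero responses.

**Lemma 4.3 (Bounded iterates).** If the stage starts with $\|x\|\le7$, then $\|v\|\le3$ throughout, and all iterates, queries and the returned point have norm at most $7$.

Write $e=g-\nabla F(w)$ and $e'=g'-\nabla F(w-s)$. We require that, in every iteration,

$$\|e\|,\|e'\|\le\frac{\sqrt K\Delta}{500},\qquad|\langle e,x-v\rangle|,\ |\langle e,w-\theta^\star\rangle|\le\frac\Delta5.\tag{3}$$

The error may thus have norm of order $\sqrt K\Delta$. It must be of order $\Delta$ only in two directions, both fixed before the query. Isotropic privacy noise has this form.

**Lemma 4.4 (Few curvature steps).** Under (3), the number of curvature steps is at most $2\log\det(I+32A/\rho)$. If $K\ge35\Delta^{-1/3}$, this is at most $K/2$.

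**Proposition 4.5 (One-stage descent).** Suppose that $K\ge35\Delta^{-1/3}$, that (3) holds, and that the starting point satisfies $\|x\|\le7$ and $F(x)-F^\star\le2\Delta$. Then the returned point has excess risk at most $\Delta$.

### 4.3 Convergence above the Threshold

**Theorem 4.6 (Acceleration at the usual noise level).** Algorithm 1 uses $T=O(\alpha^{-1/3})$ rounds and is $\alpha$-accurate if

$$N_{\rm e}\ge c\,\frac{\sqrt{d+T\log T}}{\alpha}.$$

**Theorem 4.7 (Acceleration from noise-dominated gradients).** Algorithm 2 uses $O(\alpha^{-1/3})$ rounds and is $\alpha$-accurate if

$$N_{\rm e}\ge c\bigl(d^{1/4}\alpha^{-5/4}+\alpha^{-5/2}\sqrt\Lambda\bigr).$$

The next statement is a logarithm-free form of a lower bound known for quadratics (Braverman et al., 2020; Liu et al., 2023).

**Proposition 4.8 (Optimality).** For every $N_{\rm e}$, $T^\star(\alpha)=\Omega(\min\{d,\alpha^{-1/3}\})$. This remains true if clipping is allowed.

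### 4.4 Collapse below the Threshold

Fix arbitrary differentiable losses $\varphi(\cdot;z)$ on $\mathbb R^k$, and let $\psi(a,C)$ be their mean gradient at $a$ after clipping at $C$. Their **random embedding** is $\ell(\theta;z)=\varphi(U^\top\theta;z)$, where $U\in\mathbb R^{d\times k}$ has uniformly random orthonormal columns. For example, rotating the features of a scalar-output linear head at random gives such an embedding with $k\le N$.

A **linear filter** is a list of thresholds $C_t$ and scalars $\gamma_{tj}$, fixed in advance. It runs in $\mathbb R^k$ by

$$a_t=\sum_{j\le2t-1}\gamma_{tj}\omega_j,\qquad\omega_{2t-1}=\zeta_{2t-1},\qquad\omega_{2t}=\frac{\psi(a_t,C_t)}{\nu_t}+\zeta_{2t},\tag{4}$$

where the $\zeta_j$ are independent standard Gaussian vectors. Each query is thus a fixed combination of earlier privatized gradients and Gaussian perturbations. Momentum methods with preset schedules are examples.

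**Theorem 4.9 (Every server is a linear filter).** For every server there is a distribution over linear filters, not depending on the data, with the following property. For all losses $\varphi$ on $\mathbb R^k$, the thresholds and projected points $(U^\top\theta_t)_{t\le T+1}$ of the server on the random embedding are jointly within total variation distance

$$\frac{7}{\sqrt d}\Bigl(\frac{N_{\rm e}^2}{4}+(2T+1)k\Bigr)$$

of the thresholds and points $(a_t)_{t\le T+1}$ of the random filter.

The filter is obtained by running the server on pure noise. The theorem covers DP-FedSOFIM, coordinatewise methods such as Adam, and full-matrix quasi-Newton methods. To deduce a bound on rounds, we use the following inequality.

**Lemma 4.10 (Logarithmic sublevel measure).** If $P$ is a real polynomial of degree at most $T$ with $P(0)=1$, then

$$\int_{\{\lambda>0:\,|P(\lambda)|\le1/2\}}\frac{d\lambda}{\lambda}\le2\log(3T).$$

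**Theorem 4.11 (No acceleration beyond momentum).** If $N_{\rm e}\le d^{1/4}/2$ and $d\ge\alpha^{-1}\log^2(1/\alpha)$, then $T^\star(\alpha)>\alpha^{-1/2}/200$. This already holds for least squares whose features span at most $\log(1/\alpha)$ dimensions.

Without noise, conjugate gradients would solve these instances exactly in $O(\log(1/\alpha))$ rounds. With noise they can still be learned.

**Proposition 4.12 (Dimension-free momentum).** If $N_{\rm e}\ge c\,\alpha^{-3/2}\sqrt\Lambda$, then Nesterov's method is $\alpha$-accurate with $\lceil\sqrt{8/\alpha}\rceil$ rounds, in every dimension.

### 4.5 The Round Complexity

**Theorem 4.13 (Threshold in the high-dimensional limit).** Fix $\alpha$ and $\beta>0$, and let $N_{\rm e}=d^\beta$ with $N\le\operatorname{poly}(d)$. For all sufficiently large $d$, $T^\star(\alpha)$ is $\Theta(\alpha^{-1/3})$ if $\beta>1/4$ and $\Theta(\alpha^{-1/2})$ if $\beta<1/4$.

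This is a special case of the following non-asymptotic statement. All implied constants are absolute.

**Theorem 4.14 (Main theorem).** Suppose $d\ge\alpha^{-1/3}\log(1/\alpha)$.

1. If $N_{\rm e}\ge c\min\{\sqrt d/\alpha,\ d^{1/4}\alpha^{-5/4}+\alpha^{-5/2}\sqrt\Lambda\}$, then $T^\star(\alpha)=\Theta(\alpha^{-1/3})$.
2. If $c\,\alpha^{-3/2}\sqrt\Lambda\le N_{\rm e}\le d^{1/4}/2$, then $T^\star(\alpha)=\Theta(\alpha^{-1/2})$.

*Proof.* Part 1 combines Theorems 4.6 and 4.7 with Proposition 4.8, since $T\log T=O(d)$. In part 2 we have $d\ge\alpha^{-6}$, so Theorem 4.11 and Proposition 4.12 apply. ∎

### 4.6 Privacy Analysis

Replacing one record changes the mean in (1) by at most $2C_t/N$. By adaptive Gaussian composition (Dong et al., 2022), the aggregates satisfy $\mu$-Gaussian differential privacy with $\mu=N_{\rm e}/N$. If the individual client messages are visible, as in the accounting of Nair et al. (2026), the parameter is $\mu=\sqrt n\,N_{\rm e}/N$. Our algorithms only post-process the releases, so they inherit these guarantees whether or not Assumption 4.1 holds.

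### 4.7 Comparison with Existing DP-FL Theory

At $N_{\rm e}\asymp\sqrt d/\alpha$, the standard guarantees are $O(\alpha^{-1})$ rounds for private gradient descent and $O(\alpha^{-1/2})$ with acceleration. Theorem 4.6 gives $O(\alpha^{-1/3})$ from the same client mechanism.

For $\alpha^{-1/3}\log(1/\alpha)\le d\le1/\alpha$, this sample size agrees with the privacy term of the minimax rate of Arora et al. (2022). In that range, curvature costs neither privacy nor additional data. For $d\gg\alpha^{-6}$, it provably requires more data than learning does.

## 5 Conclusion

Server-side preconditioning of privatized gradients can give a polynomial improvement over momentum. For fixed accuracy and inactive clipping, an effective sample size of order $d^{1/4}$ is necessary and sufficient for the improvement. This lies strictly between the dimension-free sample size needed to learn and the $\sqrt d$ needed to estimate a gradient.

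## 6 Discussion and Future Work

**Clipping.** Theorem 4.9 allows active clipping, but Theorem 4.11 does not. Clipping is a data-dependent nonlinearity applied by the clients, and a linear filter may be able to exploit it. We do not determine the round complexity below the threshold in that case.

**The transition window.** The threshold is tight in $d$, but our conditions leave a gap polynomial in $1/\alpha$. The lower bound needs $d\ge16N_{\rm e}^4$, far beyond the linear heads tested by Nair et al. (2026).

**Computation.** Our servers store $O(T)$ vectors, and their constants are not tuned for practice. The Gaussian means are integrals in at most $K$ dimensions. The proofs use only that every halfspace through $v$ has conditional mass at least $1/3$, which leaves room to approximate them by log-concave sampling (Lovász and Vempala, 2007).

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
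- Z. Allen-Zhu and L. Orecchia. Linear coupling. ITCS, 2017.
- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
- R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.
- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math., 1986.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- S. Bubeck and Y. T. Lee. Black-box optimization with a politician. ICML, 2016.
- S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist., 2010.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. JRSS B, 2022.
- M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
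- A. Ganesh, M. Haghifam, T. Steinke and A. Thakurta. Faster differentially private convex optimization via second-order methods. NeurIPS, 2023.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient. arXiv:2306.02212, 2023.
- A. Koskela, T. Kulkarni and E. Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.
- M. Krouka, A. Koskela and T. Kulkarni. Communication efficient differentially private federated learning using second order information. PoPETs, 2025.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
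- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, 2007.
- A. Lowy and M. Razaviyayn. Private federated learning without a trusted server. ICLR, 2023.
- A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
- S. Nair, T. Sen, M. Sen and S. Banerjee. DP-FedSOFIM: Differentially private federated stochastic optimization using regularized Fisher information matrix. arXiv:2601.09166, 2026.
- A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
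- C. Pommerenke. Über die analytische Kapazität. Arch. Math., 1960.
- A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIMAX, 2006.
- N. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.
- S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

## Appendix A. Proofs of Lemmas and Main Results

We use the following standard facts.

- **(F1)** A halfspace containing the mean of a log-concave distribution has mass at least $1/e>1/3$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- **(F2)** For centered jointly Gaussian $X_i$, $\mathbb P(|X_i|\le b_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le b_i)$ (Šidák, 1967).
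- **(F3)** A $1$-Lipschitz function of a standard Gaussian exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. A $d\times T$ standard Gaussian matrix $Z$ satisfies $\|Z^\top Z-dI\|=O(\sqrt{dT}+T)$ with probability at least $0.99$.
- **(F4)** If $p+k\le d$, a $p\times k$ block $X$ of a Haar orthogonal $d\times d$ matrix has density proportional to $\det(I-X^\top X)^{(d-p-k-1)/2}$ on $\{X^\top X\prec I\}$ (Eaton, 1989, Chapter 7).
- **(F5)** Let $W=X^\top X$ with $X$ standard Gaussian of size $p\times p$. Given $i$ adaptive orthonormal queries to $W$ and their answers, the Schur complement of the queried block is distributed as the same ensemble in dimension $p-i$ (Braverman et al., 2020). Also, $1/(W^{-1})_{11}\sim\chi_1^2$, and $\mathbb P(\lambda_{\min}(W)\le r^2/p)\le2.35r$ (Sankar et al., 2006).

### Proof of Lemma 4.3

By (F1), each cut retains between $1/3$ and $2/3$ of $\pi(Q)$. Whenever $v$ is computed, fewer than $K$ cuts have been made. If $v\ne0$, one more application of (F1) gives

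$$3^{-K}\le\pi\{y:\langle y,v\rangle\ge\|v\|^2\}\le e^{-K\|v\|^2/8}.$$

Hence $\|v\|^2\le8\log3<9$.

Since $\|s\|_{H^{-1}}^2=h$ and $H^{-1}\succeq\rho I$, we have

$$\|s\|\le\sqrt{h/\rho}=8K^{-3/2}\le4/K.$$

If $\|x\|\le7$, both $w$ and $w-s$ therefore have norm at most $7(1-1/K)+3/K+4/K=7$. The claim follows by induction and convexity of the norm. ∎

### Proof of Lemma 4.4

Since $\rho h=K\Delta^2/1600$, condition (3) gives

$$\|e\|^2,\|e'\|^2\le\rho h/128,\qquad\|e-e'\|^2\le\rho h/32.\tag{5}$$

In particular, $|\langle e-e',s\rangle|\le h$.

Let $\bar A=A+\rho I/32$. The exact gradient difference is $u_0=\bar Hs$ for an averaged Hessian $0\preceq\bar H\preceq\bar A$. Hence $\|u_0\|_{\bar A^{-1}}^2\le\langle u_0,s\rangle$. At a curvature step $\langle u,s\rangle>h$, and so

$$\|u\|_{\bar A^{-1}}^2\le2\langle u_0,s\rangle+2h\le2\langle u,s\rangle+4h\le6\langle u,s\rangle.$$

Cauchy–Schwarz gives $\langle u,s\rangle^2\le h\|u\|_H^2$, so $\langle u,s\rangle\le\|u\|_H^2$. Each curvature step therefore adds to $H^{-1}$ a matrix $bb^\top$ with $b^\top\bar A^{-1}b\le6$.

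After $r$ such steps, let $X=H^{-1}/\rho=I+\rho^{-1}\sum_ib_ib_i^\top$ and $Y=32\bar A/\rho=I+32A/\rho$. Then $\det X=2^r$. Concavity of $\log\det$ and $Y\succeq I$ give

$$r\log2-\log\det Y\le\operatorname{tr}(Y^{-1}X)-d\le\frac1{32}\sum_ib_i^\top\bar A^{-1}b_i\le\frac{3r}{16}.$$

As $\log2-3/16>1/2$, we obtain $r\le2\log\det Y$. Finally, if $K\ge35\Delta^{-1/3}$, then

$$\log\det Y\le\frac{32\operatorname{tr}A}{\rho}\le\frac{10240}{K^2\Delta}\le\frac K4.\qquad∎$$

### Proof of Proposition 4.5

By Lemma 4.4, the stage ends after $5K$ descent steps or after $K$ cuts.

**Step 1: descent steps.** Convexity at $w-s$ and at $w$ gives

$$F(x)-F(w-s)\ge\langle g'-e',s\rangle+\langle g-e,x-w\rangle.$$

At a descent step,

$$\langle g',s\rangle+\langle g,x-w\rangle=\langle g,s+x-w\rangle-\langle u,s\rangle\ge3h.$$

By (5), $|\langle e',s\rangle|\le h$. By (3), $|\langle e,x-w\rangle|=|\langle e,x-v\rangle|/K\le h$. Each descent step thus lowers $F$ by at least $h$, and $5K$ of them lower it by $\Delta$.

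**Step 2: the cuts cover the unit ball.** Suppose $K$ cuts were made. We claim that every $\theta$ with $\|\theta\|\le1$ satisfies

$$\min_i\langle g_i,w_i-\theta\rangle<4Kh.\tag{6}$$

Suppose some $\theta$ violates (6). Let $H$ be the final preconditioner, and let $H_i\succeq H$ and $v_i$ be the values at cut $i$. Since $v-w=(K-1)(w-x)$, failure of the descent test gives

$$\langle g_i,v_i-w_i\rangle>(K-1)\bigl(\sqrt h\|g_i\|_{H_i}-4h\bigr).$$

Adding $\langle g_i,w_i-\theta\rangle\ge4Kh$ yields $\langle g_i,v_i-\theta\rangle\ge\frac K2\sqrt h\|g_i\|_H$. The final polyhedron therefore contains $\theta+Z$, where

$$Z=\Bigl\{y:|\langle g_i,y\rangle|\le\tfrac K2\sqrt h\|g_i\|_H\text{ for all }i\Bigr\}.$$

Under $\pi'=\mathcal N(0,4\rho H/K)$, each constraint defining $Z$ allows exactly two standard deviations. By (F2), $\pi'(Z)\ge0.95^K$.

Since $\rho H\preceq I$ and there were at most $K/2$ curvature steps, $d\pi/d\pi'\ge\det(\rho H)^{1/2}\ge2^{-K/4}$ everywhere. Symmetry of $Z$ gives $\pi(\theta+Z)\ge e^{-K\|\theta\|^2/8}\pi(Z)$. Consequently,

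$$\pi(Q)\ge\bigl(0.95\cdot2^{-1/4}e^{-1/8}\bigr)^K>0.7^K.$$

This contradicts $\pi(Q)\le(2/3)^K$ and proves (6).

**Step 3: the certificate.** The weights $p$ minimize $\max_{\|\theta\|\le1}\sum_ip_i\langle g_i,w_i-\theta\rangle$. By (6) and the minimax theorem, this value is at most $4Kh=4\Delta/5$. Convexity and (3) now give

$$F\Bigl(\sum_ip_iw_i\Bigr)-F^\star\le\sum_ip_i\langle g_i-e_i,w_i-\theta^\star\rangle\le\Delta.\qquad∎$$

### Proof of Theorem 4.6

By Lemma 4.3 and (2), all per-example gradients have norm at most $8$. Clipping is inactive, so the response errors are the Gaussian vectors $\xi_t$.

The vectors $x-v$ and $w-\theta^\star$ have norm at most $10$ and are determined before the query at $w$. By (F3) and a union bound, with probability at least $0.9$ all errors have norm $O(\nu(\sqrt d+\sqrt{\log T}))$, and all inner products in (3) are $O(\nu\sqrt{\log T})$.

Every stage has $\Delta\ge\alpha$ and $\sqrt K\Delta\ge\alpha^{5/6}$. Since $\nu=20\sqrt T/N_{\rm e}$ and $\sqrt T=O(\alpha^{-1/6})$, the hypothesis implies (3) in every stage. Initially $F(0)-F^\star\le1/2$, so Proposition 4.5 applies inductively. ∎

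### Proof of Theorem 4.7

We show that Algorithm 2 reproduces a run of Algorithm 1 in $\mathbb R^d\times\mathbb R^T$ with small response errors.

**Step 1: a good event.** Let $\Xi=[\xi_1,\dots,\xi_T]$ and $\kappa=\nu(\sqrt T+\sqrt{2\log(100N)})$. Apply (F3) to $\Xi/\nu$ and to each $\|A_z^{1/2}\Xi\|_F$. With probability at least $0.98$,

$$\|\Xi^\top\Xi-d\nu^2I\|=O\bigl(\nu^2(\sqrt{dT}+T)\bigr),\qquad\|A_z^{1/2}\Xi\|\le\kappa\ \text{ for all }z.$$

The second bound then also holds for $A$. Substituting $\nu=20\sqrt T/N_{\rm e}$ and $T=O(\alpha^{-1/3})$, the hypothesis gives

$$\|\Xi^\top\Xi-d\nu^2I\|\le\eta/2,\qquad36\kappa\sqrt T\le\eta.\tag{7}$$

We work on this event.

**Step 2: the invariant.** Write $g_s=\nabla F(\theta_s)$. We prove by induction that, through round $t$:

- no gradient is clipped, and $\|\theta_s-\theta^\star\|_A\le9$;
- $\Gamma\succeq\eta I$, and $\Gamma$ is the Gram matrix of vectors $\hat g_s=(g_s,f_s)\in\mathbb R^d\times\mathbb R^T$ with $\|f_s\|^2\le3\eta$.

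Assume this through round $t-1$. Let $b$ be the coefficient vector of the next query. Then $\hat y_t=\sum_sb_s\hat g_s$ is the query that Algorithm 1 makes after the responses $\hat g_s$. Lemma 4.3 gives $b^\top\Gamma b=\|\hat y_t\|^2\le49$, so $\|b\|\le7/\sqrt\eta$.

Let $y_t=\sum_sb_sg_s$ be the first component of $\hat y_t$. The actual query is $\theta_t=y_t+\Xi b$, with $b$ padded by zeros, and

$$\|\Xi b\|_{A_z}\le7\kappa/\sqrt\eta\le\sqrt\eta/5.\tag{8}$$

Hence $\|\theta_t\|_{A_z}\le8$ and $\|\theta_t-\theta^\star\|_A\le9$. By (2), round $t$ is unclipped.

Since $\nabla F(\theta^\star)=0$, (2) also gives $\|\Xi^\top g_s\|\le9\kappa$ for all $s\le t$. Put $\mathbf g=[g_1,\dots,g_t]$, and let $\Xi_t$ consist of the first $t$ columns of $\Xi$. Then

$$\Gamma-\mathbf g^\top\mathbf g=2\eta I+(\Xi_t^\top\Xi_t-d\nu^2I)+\Xi_t^\top\mathbf g+\mathbf g^\top\Xi_t.$$

The last two terms together have norm at most $18\kappa\sqrt T$. By (7), the whole matrix lies between $\eta I$ and $3\eta I$. Take the $f_s$ to be the columns of its upper-triangular Cholesky factor, padded by zeros. Earlier columns do not change as $t$ grows, so the induction closes.

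**Step 3: accuracy.** Define $\hat F(y,y')=F(y)$. It has curvature bound $A\oplus0$ and minimizer $(\theta^\star,0)$. By (2) and (8),

$$\|\hat g_t-\nabla\hat F(\hat y_t)\|^2\le\eta/25+3\eta\le(\alpha/1000)^2.$$

Every stage has $\Delta\ge\alpha/2$, so (3) holds for $\hat F$. By Proposition 4.5, the first component $y$ of the simulated output satisfies $F(y)-F^\star\le\alpha/2$.

The actual output is $y+\Xi b$, where (8) again holds. Since $\|y-\theta^\star\|_A\le8$,

$$F(y+\Xi b)-F(y)\le8\|\Xi b\|_A+\tfrac12\|\Xi b\|_A^2\le2\sqrt\eta\le\alpha/2.\qquad∎$$

### Proof of Proposition 4.8

Let $p=\min\{d,\lfloor\alpha^{-1/3}/200\rfloor\}$, and suppose $T+1\le p/40$. Take $W$ as in (F5) and $\delta=1/(400\sqrt p)$. Give every record the following loss on the first $p$ coordinates:

$$\ell(\theta)=\frac1{2p^2}\Bigl(\frac12\theta^\top W\theta-\delta\langle \mathbf e_1,\theta\rangle\Bigr).$$

By (F5) and Chebyshev's inequality, with probability at least $3/4$,

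$$\operatorname{tr}W\le2p^2,\qquad\tfrac14\le(W^{-1})_{11}\le400,\qquad\lambda_{\min}(W)\ge\frac1{400p}.$$

On this event $\|\theta^\star\|^2\le\delta^2(W^{-1})_{11}/\lambda_{\min}(W)\le1$, and Assumption 4.1 holds.

Each release, clipped or not, can be simulated with one product with $W$. Count the output as one more query. After orthonormalizing and padding, the first $i$ queries span a space $V_i$ of dimension $i$.

Let $x_i$ minimize $\frac12x^\top Wx-\langle \mathbf e_1,x\rangle$ over $V_i$. Put $b_i=\langle \mathbf e_1,x_i\rangle$ and $r_i=Wx_i-\mathbf e_1\perp V_i$. If $q\perp V_i$ is the next query and $S$ is the current Schur complement, then

$$b_{i+1}=b_i+\frac{\langle r_i,q\rangle^2}{\sigma},\qquad r_{i+1}=r_i-\frac{\langle r_i,q\rangle}{\sigma}Sq,\qquad\sigma=q^\top Sq.$$

By (F5), given the past, $\sigma\sim\chi^2_{p-i}$ and $Sq=\sigma q+\sqrt\sigma\,\zeta$, where $\zeta$ is an independent standard Gaussian on $V_{i+1}^\perp$. Thus both $b_i$ and $\|r_i\|^2$ have conditional expected increment $\langle r_i,q\rangle^2/(p-i-2)$. It follows that

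$$\mathbb Eb_i=\mathbb E\|r_i\|^2-1\le\prod_{j<i}\frac{p-j-1}{p-j-2}-1=\frac{i}{p-i-1}.$$

By Markov's inequality, $b_{T+1}\le1/8$ with probability at least $3/4$. With probability at least $1/2$, the instance therefore satisfies Assumption 4.1 and the excess risk is at least

$$\frac{\delta^2}{4p^2}\bigl((W^{-1})_{11}-b_{T+1}\bigr)\ge\frac{\delta^2}{32p^2}>\alpha.$$

So the server is not $\alpha$-accurate, and $T^\star(\alpha)+1>p/40$. ∎

### Proof of Theorem 4.9

Put $p=2T+1$ and $M=N_{\rm e}^2/4+pk$. We may assume $M\le\sqrt d/7$. Condition on the server's internal randomness.

The normalized releases are

$$Y_t=G_t/\nu_t=Um_t+\xi_t/\nu_t,\qquad m_t=\psi(U^\top\theta_t,C_t)/\nu_t.$$

Clipping ensures $\|m_t\|^2\le N_{\rm e}^2/(4T)$. The server's choices in round $t$ are functions of $Y_1,\dots,Y_{t-1}$.

**Step 1: coordinates.** Apply Gram–Schmidt to $\theta_1,Y_1,\dots,\theta_T,Y_T,\theta_{T+1}$ to obtain $q_1,\dots,q_p$. If a vector lies in the span of the preceding $q_j$, choose the next orthonormal vector by a fixed rule. Define

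$$\omega_j=\sqrt d\,U^\top q_j,\qquad\gamma_{tj}=\langle\theta_t,q_j\rangle/\sqrt d,$$

and let $\Omega$ have rows $\omega_j^\top$. Then $U^\top\theta_t=\sum_{j\le2t-1}\gamma_{tj}\omega_j$. In particular, $m_t$ is a function of $Y_1,\dots,Y_{t-1}$ and $\omega_1,\dots,\omega_{2t-1}$.

**Step 2: two densities.** Use as reference the law under which all entries of $(Y,\Omega)$ are independent standard Gaussians.

If $Y$ were pure noise independent of $U$, then $\Omega/\sqrt d$ would be a Haar block independent of $Y$. Let $\varrho(\Omega)$ be the resulting density of $\Omega$ relative to the Gaussian law. The true law of $(Y,\Omega)$ then has density $\varrho L$, where

$$\log L=\sum_t\Bigl(\frac1{\sqrt d}\sum_{j\le2t}\langle m_t,\omega_j\rangle\langle q_j,Y_t\rangle-\frac{\|m_t\|^2}2\Bigr).$$

This is the Gaussian likelihood ratio for the means $Um_t$, written in the coordinates of Step 1.

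Define a second law $\widetilde{\mathbb P}$ by the density $\widetilde L$, where

$$\log\widetilde L=\sum_t\Bigl(\langle m_t,\omega_{2t}\rangle-\frac{\|m_t\|^2}2\Bigr).$$

For each fixed $Y$, this shifts $\omega_{2t}$ by the predictable vector $m_t$. Under $\widetilde{\mathbb P}$, the sequence $Y$ is therefore pure noise, and given $Y$ the $\omega_j$ follow (4). The thresholds and coefficients depend only on $Y$, so their law does not depend on the data.

The total variation distance between the two laws is

$$\widetilde{\mathbb E}\bigl(1-\varrho L/\widetilde L\bigr)_+\le\widetilde{\mathbb E}\bigl|\log L-\log\widetilde L\bigr|+\widetilde{\mathbb E}(1-\varrho)_+.\tag{9}$$

Note that $\widetilde{\mathbb E}\|\Omega\|_F^2=pk+\widetilde{\mathbb E}\sum_t\|m_t\|^2\le M$.

**Step 3: the likelihood ratios.** We have

$$\log L-\log\widetilde L=\sum_t\langle m_t,\omega_{2t}\rangle\Bigl(\frac{\langle q_{2t},Y_t\rangle}{\sqrt d}-1\Bigr)+\sum_t\frac1{\sqrt d}\sum_{j<2t}\langle m_t,\omega_j\rangle\langle q_j,Y_t\rangle.$$

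Under $\widetilde{\mathbb P}$, the vector $Y_t$ is independent of the earlier releases and of $\omega_1,\dots,\omega_{2t}$. Given these, $\chi=\langle q_{2t},Y_t\rangle$ has the $\chi_{d-2t+1}$ law, and

$$\mathbb E|\chi/\sqrt d-1|\le\mathbb E|\chi^2/d-1|\le\frac{2T+\sqrt{2d}}d\le\frac2{\sqrt d}.$$

Moreover, $\sum_t\widetilde{\mathbb E}|\langle m_t,\omega_{2t}\rangle|\le\sum_t\widetilde{\mathbb E}(\|m_t\|^2+\|m_t\|)\le2M$. The first sum therefore has expected absolute value at most $4M/\sqrt d$.

The terms of the second sum are martingale differences, with conditional variances at most $\|m_t\|^2\sum_{j<2t}\|\omega_j\|^2/d$. Its second moment is at most $M^2/d$. The first term of (9) is thus at most $5M/\sqrt d$.

**Step 4: the Haar block.** By (F4), $\varrho=f/Z$, where

$$f(\Omega)=e^{\|\Omega\|_F^2/2}\det(I-\Omega^\top\Omega/d)^{(d-p-k-1)/2}\,\mathbf 1\{\Omega^\top\Omega\prec dI\}$$

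and $Z$ is the Gaussian expectation of $f$. From $\log(1-x)\le-x$ we get $f\le\exp\bigl((p+k+1)\|\Omega\|_F^2/(2d)\bigr)$. Hence

$$Z\le\Bigl(1-\frac{p+k+1}d\Bigr)^{-pk/2}\le e^{3M^2/d}\le e^{M/\sqrt d}.$$

If $\|\Omega\|_F^2\le\sqrt d$, the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ gives

$$\log f\ge-\|\Omega\|_F^4/(2d)\ge-\|\Omega\|_F^2/\sqrt d.$$

Thus $(1-\varrho)_+\le(\|\Omega\|_F^2+M)/\sqrt d$ in this case, and the same bound is trivial otherwise. The second term of (9) is at most $2M/\sqrt d$, for a total of $7M/\sqrt d$. ∎

### Proof of Lemma 4.10

We use the Ahlfors function of a subset of the line (Pommerenke, 1960). Apart from finitely many points, the sublevel set is a finite union $E$ of disjoint compact intervals $[l_i,r_i]\subset(0,\infty)$. We may assume $E$ is nonempty. On the complement of $E$ in the Riemann sphere, define

$$R(z)=\exp\Bigl(-\frac12\int_E\frac{d\lambda}{\lambda-z}\Bigr),\qquad\Phi(z)=\frac{1-R(z)}{1+R(z)}.$$

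The imaginary part of the integral has absolute value less than $\pi$. So $\operatorname{Re}R>0$ and $\Phi$ is analytic, with $\Phi(\infty)=0$.

As $z$ approaches $E$, the function $R(z)^2=\prod_i(l_i-z)/(r_i-z)$ tends to a point of $(-\infty,0]\cup\{\infty\}$. Hence $|\Phi(z)|\to1$.

The function $P\Phi^T$ is analytic on this domain, including at infinity. The maximum principle gives $\Phi(0)^T\le1/2$. By concavity of $\tanh$ on $[0,\infty)$,

$$R(0)\ge\tanh\frac{\log2}{2T}\ge\frac1T\tanh\frac{\log2}2=\frac1{3T}.$$

Since $R(0)=\exp(-\frac12\int_Ed\lambda/\lambda)$, the lemma follows. ∎

### Proof of Theorem 4.11

**Step 1: the instances.** Let $k=\lfloor\log(1/(35\alpha))\rfloor\ge1$. For $j\le k$, draw $\log\lambda_j$ independently and uniformly from $[-j-1,-j]$. Put $b_j=\sqrt{8\alpha/\lambda_j}$, so that

$$\|b\|^2\le8\alpha\sum_{j\le k}e^{j+1}\le35\alpha e^k\le1.$$

Give $N_j=\lceil Ne^{-j}\rceil$ records the loss $\frac{N\lambda_j}{2N_j}(a(j)-b_j)^2$ on $a\in\mathbb R^k$, and give the remaining records zero loss. This is possible because $\sum_jN_j\le0.59N+k\le N$.

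Since $N\lambda_j/N_j\le1$, every embedding is a least-squares dataset satisfying Assumption 4.1. Its excess risk is $\frac12\sum_j\lambda_j(a(j)-b_j)^2$, where $a=U^\top\theta$. Accuracy $\alpha$ requires

$$|a(j)-b_j|\le b_j/2\quad\text{for every }j.\tag{10}$$

**Step 2: linear filters.** Fix a filter. On the event that nothing is clipped, its run agrees with the run of (4) that uses exact gradients and the same Gaussians. In the latter run, induction on $t$ gives

$$a_{T+1}(j)-b_j=-b_jP(\lambda_j)+r_j.$$

Here $P$ depends only on the filter, $\deg P\le T$ and $P(0)=1$. Given $\lambda_j$, the variable $r_j$ is a centered Gaussian, possibly degenerate. The pairs $(\lambda_j,r_j)$ are independent across $j$.

Let $f_j=\mathbb P(|P(\lambda_j)|\le1/2)$. Lemma 4.10 gives $\sum_jf_j\le2\log(3T)$. If $|P(\lambda_j)|>1/2$, the $j$th condition in (10) forces $r_j$ to have the sign of $P(\lambda_j)$, which has probability at most $1/2$. So (10) has probability at most

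$$\prod_j\Bigl(1-\frac{1-f_j}2\Bigr)\le3Te^{-k/2}\le30T\sqrt\alpha.$$

**Step 3: arbitrary servers.** The filter distribution in Theorem 4.9 does not depend on the $\lambda_j$. Averaged over the instances, any server is therefore both unclipped and accurate with probability at most

$$30T\sqrt\alpha+\frac{7N_{\rm e}^2}{4\sqrt d}+\frac{21Tk}{\sqrt d}.$$

If $T\le\alpha^{-1/2}/200$, the hypotheses bound this by $0.15+0.44+0.11<0.9$. ∎

### Proof of Proposition 4.12

Put $a_t=t/4$, $S_t=t(t+1)/8$ and $\tau_t=a_t/S_t$. Starting from $x_1=v_1=0$, query $\theta_t=(1-\tau_t)x_t+\tau_tv_t$ and set

$$v_{t+1}=v_t-a_tG_t,\qquad x_{t+1}=(1-\tau_t)x_t+\tau_tv_{t+1}.$$

The output is $x_{T+1}$. We analyze the run without clipping and then check that clipping is never triggered.

Write $g_t=\nabla F(\theta_t)$ and $v_t=\bar v_t+j_t$, where $j_t=-\sum_{s<t}a_s\xi_s$. Apply the curvature bound at $\theta_t$, and use convexity to compare with $x_t$ and with $\theta^\star+j_{t+1}$. Since $a_t^2\le S_t/2$,

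$$S_tF(x_{t+1})\le S_{t-1}F(x_t)+a_tF(\theta^\star+j_{t+1})+a_t\langle g_t,\bar v_{t+1}-\theta^\star\rangle+\frac{a_t^2}2\bigl(\|g_t\|^2+\|\xi_t\|_A^2\bigr).$$

We have $\bar v_{t+1}=\bar v_t-a_tg_t$ and $F(\theta^\star+j)\le F^\star+\frac12\|j\|_A^2$. The potential $\Psi_t=S_{t-1}(F(x_t)-F^\star)+\frac12\|\bar v_t-\theta^\star\|^2$ therefore satisfies

$$\Psi_1\le\tfrac12,\qquad\Psi_{t+1}\le\Psi_t+\tfrac12a_t\|j_{t+1}\|_A^2+\tfrac12a_t^2\|\xi_t\|_A^2.$$

By (F3), with probability at least $0.9$, for all $t$ and $z$,

$$\|\xi_t\|_{A_z}^2=O(\nu^2\Lambda),\qquad\|j_t\|_{A_z}^2=O(\nu^2T^3\Lambda).$$

The total increase of the potential is then $O(\nu^2T^5\Lambda)=O(T^6\Lambda/N_{\rm e}^2)$. Under the hypothesis this is at most $1/2$, and also $\|j_t\|_{A_z}\le1$.

Hence $\Psi_t\le1$ throughout, which gives $F(x_{T+1})-F^\star\le8/T^2\le\alpha$ and $\|v_t\|_{A_z}\le4$. Each query is a convex combination of the $v_t$, so by (2) no gradient is clipped. ∎
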